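# SEMI-LOCAL CONVERGENCE OF SOUTHWELL RELAXATION FOR MONOTONE EQUATIONS WITH A LOWER-ORDER NONGRADIENT PART

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coordinate relaxation for $F(x)=0$ in the order of the largest residual. The mapping $F$ is uniformly monotone and Lipschitz in an energy norm, and differs from the gradient of a uniformly convex function by a term of lower order, in the sense of an interpolation inequality. This term may be large, and no diagonal dominance is assumed. We prove semi-local linear convergence when the relaxation parameters stay away from zero and below a threshold that depends neither on the dimension nor on the Euclidean condition number. For shape-regular finite element discretizations of uniformly monotone, Lipschitz elliptic systems with a gradient principal part, the threshold is independent of the mesh. An example shows that some threshold is needed: under strong coupling, and with slightly varying parameters, the algorithm can cycle on every sufficiently fine uniform mesh.

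**Key Words and Phrases:** Semi-local convergence, Southwell relaxation, nongradient mapping, monotone operator, finite elements.

**2020 Mathematics Subject Classification:** 65H10, 65N22, 47H05.

## 1. INTRODUCTION

Let $F=(f_1,\dots,f_n)^T$ map an open convex set $D\subset\mathbb R^n$ into $\mathbb R^n$. We wish to solve

$$F(x)=0,\qquad x\in D,\tag{1.1}$$

by the coordinate relaxation

$$x^{k+1}=x^k-\omega_kt_{i_k}e^{i_k},\qquad k=0,1,\dots\tag{1.2}$$

Here $e^1,\dots,e^n$ are the coordinate vectors and $\omega_k>0$. The classical step-sizes are those of the SOR-Newton method and of the nonlinear SOR method, given respectively by

$$t_{i_k}=\frac{f_{i_k}(x^k)}{\partial_{i_k}f_{i_k}(x^k)}\qquad\text{and}\qquad f_{i_k}(x^k-t_{i_k}e^{i_k})=0.\tag{1.3}$$

We use Southwell's iteration order, with ties broken arbitrarily:

(S) $\quad |f_{i_k}(x^k)|=\|F(x^k)\|_\infty$.

When $F$ is the gradient of a convex function, convergence can be derived from the decrease of that function. Global theorems of this kind for the SOR-Newton method are due to Schechter [11] and to Brewster and Kannan [2]. For the order (S), Nutini et al. [9] obtained a linear rate governed by the modulus of convexity in the $\ell_1$ norm.

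For nongradient mappings, Bers [1] and Gipser [6] rely on diagonal dominance of the Jacobian. The closest result for the order (S) that we know is that of Frommer and Szyld [5], who treat linear systems with generalized diagonal dominance. Chow, Wu and Yin [3] handle cocoercive mappings without dominance. However, they relax each coordinate once per cycle, which excludes (S), and their fixed step-size is of order $1/n$.

X. Yin [12] avoids both symmetry and dominance by taking the index and the step from the gradient of $\frac12\|F\|_2^2$, and proves a semi-local convergence theorem. This squares the condition number. For a linear second-order elliptic problem on a quasi-uniform mesh of width $h$ in $\mathbb R^d$, the resulting bound is of order $h^{-d-4}$ steps per digit, against $h^{-d-2}$ for (S) in the gradient case.

Coercive elliptic problems with convection or rotational coupling lead to uniformly monotone nongradient mappings, and higher-order elements or strong coupling destroy diagonal dominance. This suggests a question that we have not found in the literature. *Does a semi-local theorem like that of [12] hold for these problems in the order (S), with a range of relaxation parameters that does not shrink as the mesh is refined?*

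We show that it does when the principal part is a gradient. Theorem 2.1 is the abstract result, for uniformly monotone Lipschitz mappings whose nongradient part is of lower order. Theorem 3.1 applies it to finite elements and gives $O(h^{-d-2})$ steps per digit with a small parameter that is independent of the mesh. Theorem 4.1 shows that refining the mesh does not remove the need for under-relaxation if, as in [12], the $\omega_k$ may vary in an interval.

The proof borrows three ideas. Inequality (2.6) is a perturbed form of the time-shift inequality behind the multipliers of Zames and Falb [14]. The dyadic summation in Step 2 is that of L. C. Young [13]. Finally, monotonicity makes the largest residual decrease in the limit of infinitesimal steps, as in the analysis of continuous-time fictitious play [7]. In that setting finite steps can cause a severe loss that depends on the dimension [4], and our task is to exclude such a loss here.

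## 2. SEMI-LOCAL CONVERGENCE IN SOUTHWELL'S ORDER

Let $\|\cdot\|$ be a norm on $\mathbb R^n$ induced by an inner product, with dual norm $\|y\|_*=\max_{\|z\|=1}y^Tz$. Choose $r>0$ such that

$$r\|z\|_1\le\|z\|\quad\text{for all }z,\qquad\text{or equivalently}\qquad r\|y\|_*\le\|y\|_\infty\quad\text{for all }y.\tag{2.1}$$

If $\|z\|=\|Az\|_2$ with $A$ nonsingular, the best $r$ is $\min_{\|y\|_2=1}\max_j|y^TAe^j|$, the quantity used in [12]. Fix $0<\sigma<1$ and put

$$[z]=\|z\|^{1-\sigma}(r\|z\|_1)^\sigma,$$

so that $[z]\le\|z\|$. We assume that $F=\nabla\psi+G$ with $\psi\in C^1(D)$, and that the following conditions hold for $x,y\in D$ and $z\in\mathbb R^n$.

(H1) For $\Phi=F$ and for $\Phi=\nabla\psi$,

$$(\Phi(x)-\Phi(y))^T(x-y)\ge\|x-y\|^2,\qquad\|\Phi(x)-\Phi(y)\|_*\le L\|x-y\|.$$

(H2) The mapping $G$ is of lower order:

$$|(G(x)-G(y))^Tz|\le b\big(\|x-y\|\,[z]+[x-y]\,\|z\|\big).$$

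(H3) $\|F(x+\tau e^j)-F(x)\|_\infty\le r_j|\tau|$ whenever $x+\tau e^j\in D$.

Condition (H1) forces $L\ge1$. It also implies (H3) for suitable numbers $r_j$, which only serve to scale the steps.

**Theorem 2.1.** *There are positive constants $\omega_0=\omega_0(L,b,\sigma)$ and $b_0=b_0(L,\sigma)$ with the following property. Assume (H1)–(H3), and let $0<\omega<2$ satisfy*

$$\text{(a)}\ \ \omega\le\omega_0\qquad\text{or}\qquad\text{(b)}\ \ b\le(2-\omega)b_0.$$

*Then there is $K\ge1$, depending only on $L,b,\sigma$ and, in case (b), on $\omega$, such that the following holds. Suppose that $D$ contains the ball*

$$\mathcal B=\{x:\|x-x^0\|\le t_0\},\qquad t_0=4K\|F(x^0)\|_*.$$

*Run (1.2) in the order (S), with $t_{i_k}=f_{i_k}(x^k)/r_{i_k}$ and any $0<\omega_k\le\omega$. Then*

(i) *$F$ has exactly one zero $x^*$ in $D$, and $x^*\in\mathcal B$;*

(ii) *all iterates lie in $\mathcal B$;*

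(iii) *$\|x^k-x^*\|\le t_0\,2^{-s_k/(6K^4)}$, where $s_k=r^2\sum_{l<k}\omega_l/r_{i_l}$.*

*In particular, if $\omega_k\ge\underline\omega>0$, then $\|x^k-x^*\|\le t_0q^k$ with $q=2^{-\underline\omega r^2/(6K^4\max_jr_j)}$.*

*Proof.* Put $\eta=\|F(x^0)\|_*$. We may assume $\eta>0$. By (H1), $F(x)^T(x-x^0)\ge0$ on the sphere $\|x-x^0\|=\eta$. A continuous mapping with this property has a zero in the enclosed ball [10, 6.3.4]. The zero is unique by (H1), which proves (i). Moreover,

$$\|x-x^*\|\le\|F(x)\|_*\le L\|x-x^*\|,\qquad x\in D.\tag{2.2}$$

After subtracting an affine function from $\psi$ and adding its gradient to $G$, we may assume that $\psi$, $\nabla\psi$ and $G$ vanish at $x^*$. Then

$$\tfrac12\|x-x^*\|^2\le\psi(x)\le\tfrac L2\|x-x^*\|^2,\qquad\|G(x)\|_*\le2b\|F(x)\|_*.$$

Write $\gamma_k=\|F(x^k)\|_\infty/r$. The main part of the proof is the following estimate, which uses only that the convex set $D$ contains $x^*$ and the iterates concerned.

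**Claim.** *Every finite run $x^0,\dots,x^N$ contained in $D$ satisfies*

$$\|F(x^N)\|_*\le K\eta,\qquad V:=\sum_{k<N}(s_{k+1}-s_k)\gamma_k^2\le K^2\eta^2.$$

Below, $C,C_1,C_2$ denote constants that depend only on $L$, $\sigma$ and $\max\{b,1\}$.

*Step 1: use of the greedy order.* Put $T=s_N$ and $R=\max_{k\le N}\|x^k-x^0\|$. Let $x(s)$ be the piecewise linear curve with $x(s_k)=x^k$, equal to $x^0$ for $s\le0$ and to $x^N$ for $s\ge T$. Let $\gamma(s)=\gamma_k$ on $[s_k,s_{k+1})$, and $\gamma=0$ outside $[0,T)$. Integrals are over $s\in\mathbb R$ unless limits are shown. Thus $V=\int\gamma^2$.

On $(s_k,s_{k+1})$ we have $\dot x=-r^{-2}f_{i_k}(x^k)e^{i_k}$. By (S) and (H3),

$$r\|\dot x\|_1=\gamma_k,\qquad-F(x^k)^T\dot x=\gamma_k^2,\qquad\|F(x(s))-F(x^k)\|_\infty\le\omega r\gamma_k\,\frac{s-s_k}{s_{k+1}-s_k}.$$

Consequently

$$-\int F(x)^T\dot x\ge\Big(1-\frac\omega2\Big)V,\qquad\|F(x(s))\|_\infty\le(1+\omega)r\gamma(s)\quad(0\le s<T).\tag{2.3}$$

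With (2.1) this gives

$$\int_{-1}^T\|F(x(s))\|_*^2\,ds\le\eta^2+9V.\tag{2.4}$$

For $t>0$ let $\Delta_t(s)=x(s+t)-x(s)$, which vanishes unless $-t<s<T$. Since $r\|\Delta_t(s)\|_1\le\int_s^{s+t}\gamma$, we have

$$\int(r\|\Delta_t\|_1)^2\le t^2V.\tag{2.5}$$

For a continuous mapping $\Phi:D\to\mathbb R^n$ define

$$E(t)=\frac1t\int\|\Delta_t\|^2,\qquad w_\Phi(t)=\int\Phi(x)^T\dot x-\frac1t\int\Phi(x)^T\Delta_t.$$

By (2.3), (2.5) and the Cauchy–Schwarz inequality, $\int_0^T|F(x)^T\Delta_t|\le(1+\omega)tV$. On $(-t,0)$ the integrand is at most $\eta R$. Using the first inequality in (2.3), we obtain

$$w_F(t)\le\varepsilon:=\tfrac32\omega V+\eta R\qquad\text{for all }t>0.\tag{2.6}$$

*Step 2: use of the splitting.* We have

$$\int\big(\psi(x(s+t))-\psi(x(s))\big)\,ds=t\big(\psi(x^N)-\psi(x^0)\big)=t\int\nabla\psi(x)^T\dot x.$$

Hence, by (H1),

$$w_{\nabla\psi}(t)=\frac1t\int\Big(\psi(x+\Delta_t)-\psi(x)-\nabla\psi(x)^T\Delta_t\Big)\ge\tfrac12E(t).\tag{2.7}$$

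From $\Delta_{2t}(s)=\Delta_t(s)+\Delta_t(s+t)$ and a shift of the variable we get, for every $\Phi$,

$$w_\Phi(2t)-w_\Phi(t)=\frac1{2t}\int\big(\Phi(x(s+t))-\Phi(x(s))\big)^T\Delta_t(s+t)\,ds.\tag{2.8}$$

Hölder's inequality and (2.5) give $\int[\Delta_t]^2\le tE(t)^{1-\sigma}(tV)^\sigma$. Therefore (2.8), (H2) and the Cauchy–Schwarz inequality yield

$$|w_G(2t)-w_G(t)|\le bE(t)^{1-\sigma/2}(tV)^{\sigma/2}.$$

Let $E^*(t)=\sup_{0<t'\le t}E(t')$. This is finite because $E(t')\le t'\int\|\dot x\|^2$. By dominated convergence, $w_G(t)\to0$ as $t\to0$. Summing the last estimate over $t/2,t/4,\dots$, we find

$$|w_G(t)|\le bc_\sigma E^*(t)^{1-\sigma/2}(tV)^{\sigma/2},\qquad c_\sigma=(2^{\sigma/2}-1)^{-1}.$$

Since $w_F=w_{\nabla\psi}+w_G$, inequalities (2.6) and (2.7) give $\frac12E(t)\le\varepsilon+|w_G(t)|$. Taking suprema,

$$\tfrac12E^*(t)\le\varepsilon+bc_\sigma E^*(t)^{1-\sigma/2}(tV)^{\sigma/2}.$$

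Thus $E^*(t)\le4\varepsilon$ or $E^*(t)\le(4bc_\sigma)^{2/\sigma}tV$. In either case

$$E(t)\le C(\varepsilon+tV),\qquad|w_G(t)|\le Cb(\varepsilon+tV).\tag{2.9}$$

Now $\int G(x)^T\dot x=w_G(1)+\int G(x)^T\Delta_1$. By (2.4) and (2.9), its modulus is at most

$$|w_G(1)|+2b\sqrt{(\eta^2+9V)E(1)}\le C_1b(V+\eta R+\eta^2).$$

As $\psi(x^N)-\psi(x^0)=\int F(x)^T\dot x-\int G(x)^T\dot x$, it follows from (2.3) that

$$\tfrac12\|x^N-x^*\|^2+\Big(1-\frac\omega2\Big)V\le\tfrac L2\eta^2+C_1b(V+\eta R+\eta^2).\tag{2.10}$$

*Step 3: a bound for $V$.* We show that

$$V\le C'(\eta R+\eta^2),\tag{2.11}$$

where $C'$ has the dependence allowed for $K$.

In case (b), set $b_0=\min\{\frac12,\frac1{4C_1}\}$, with $C_1$ taken for $b\le1$. Then $b\le1$ and $C_1b\le\frac12(1-\frac\omega2)$, so (2.11) follows from (2.10).

In case (a), we take $\omega_0=2^{-J}$ with an integer $J\ge1$ chosen below. Since $\omega$ is only an upper bound for the $\omega_k$, we may assume $\omega=2^{-J}$. Abbreviate $\Delta=\Delta_t(s)$ and $\Delta'=\Delta_t(s+t)$. By (H1),

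$$\begin{aligned}\big(F(x(s+t))-F(x(s))\big)^T\Delta'&\ge\|\Delta\|^2-L\|\Delta\|\,\|\Delta'-\Delta\|\\&\ge\tfrac12\|\Delta\|^2-\tfrac{L^2}2\|\Delta'-\Delta\|^2.\end{aligned}$$

The parallelogram law gives $\int\|\Delta'-\Delta\|^2=4tE(t)-2tE(2t)$. Hence, by (2.8),

$$w_F(2t)-w_F(t)\ge\tfrac{L^2}2E(2t)-\big(L^2-\tfrac14\big)E(t).$$

Define

$$Y(t)=\tfrac{L^2}2E(t)+\big(\varepsilon-w_F(t)\big),\qquad\rho=1-\frac1{4L^2}.$$

Both terms of $Y$ are nonnegative by (2.6), and $2\rho\ge1$. Therefore

$$Y(2t)\le\big(L^2-\tfrac14\big)E(t)+\big(\varepsilon-w_F(t)\big)\le2\rho\,Y(t).\tag{2.12}$$

By (2.7), $-w_F\le|w_G|$. So (2.9) and $\omega V\le\varepsilon$ give $Y(\omega)\le C\varepsilon$. Applying (2.12) $J$ times, we get

$$Y(1)\le C(2\rho)^J\varepsilon=C\rho^J\big(\tfrac32V+2^J\eta R\big).\tag{2.13}$$

On the other hand, by (2.3) and (2.4),

$$\begin{aligned}\tfrac12V\le-\int F(x)^T\dot x&=-w_F(1)-\int F(x)^T\Delta_1\\&\le Y(1)+\sqrt{(\eta^2+9V)E(1)}\\&\le Y(1)+\tfrac1{36}(\eta^2+9V)+9E(1).\end{aligned}$$

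Since $E(1)\le2Y(1)$, this gives $V\le76\,Y(1)+\eta^2$. Together with (2.13),

$$V\le C_2\rho^J(V+2^J\eta R)+\eta^2,$$

where $C_2$ does not depend on $J$. Choosing $J$ with $C_2\rho^J\le\frac12$ proves (2.11).

*Step 4: proof of the Claim.* By (2.10) and (2.11),

$$\|x^N-x^*\|^2\le C''(\eta R+\eta^2),$$

where $C''$ has the same dependence as $C'$. The same bound holds for each $x^k$ with $k\le N$, because shortening the run does not increase $R$. Hence

$$R\le\eta+\sqrt{C''(\eta R+\eta^2)},$$

and $R$ is at most a constant multiple of $\eta$. The Claim now follows from (2.11) and $\|F(x^N)\|_*\le\eta+LR$.

*Step 5: proof of (ii) and (iii).* Put $\eta_k=\|F(x^k)\|_*$. Conditions (H1), (H3) and (2.1) imply $r_j\ge\|e^j\|^2\ge r^2$. Therefore $s_{k+1}-s_k\le2$, and

$$\|x^{k+1}-x^k\|\le2\eta_k\|e^{i_k}\|^2/r_{i_k}\le2\eta_k.$$

If $x^0,\dots,x^k\in\mathcal B$, then $\eta_k\le K\eta$ by the Claim. By (2.2),

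$$\|x^{k+1}-x^0\|\le2\eta_k+\eta_k+\eta\le t_0.$$

This proves (ii) by induction.

The Claim applies to every segment of the run, and $\eta_l\le\gamma_l$ by (2.1). For $j<k$ we obtain

$$(s_k-s_j)\eta_k^2\le K^2\sum_{l=j}^{k-1}(s_{l+1}-s_l)\eta_l^2\le K^4\eta_j^2.$$

Thus $\eta_k\le\eta_j/2$ as soon as $s_k-s_j\ge4K^4$. At the first such $k$ we have $s_k-s_j\le6K^4$. So at least $\lfloor s_k/(6K^4)\rfloor$ successive halvings occur up to step $k$. One more use of the Claim gives

$$\eta_k\le2K\eta\,2^{-s_k/(6K^4)},$$

and (iii) follows from (2.2). $\square$

**Remark 2.2.** The time scale in (iii) is sharp. The Claim gives $r\|x^k-x^0\|_1\le K\eta\sqrt{s_k}$, so

$$\|x^k-x^*\|\ge r\|x^0-x^*\|_1-KL\sqrt{s_k}\,\|x^0-x^*\|.$$

If $r$ is the best constant in (2.1) and $z=x^0-x^*$ attains it, then halving the error requires $s_k\ge(2KL)^{-2}$.

## 3. APPLICATION TO ELLIPTIC SYSTEMS

Let $\Omega$ be a bounded Lipschitz polyhedron in $\mathbb R^d$ or a flat torus. Let $\mathcal V$ be $H^1(\Omega;\mathbb R^m)$ or $H^1_0(\Omega;\mathbb R^m)$. We seek $u\in\mathcal V$ such that $a(u,v)=0$ for all $v\in\mathcal V$, where

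$$a(u,v)=\int_\Omega\Big(\big(W_p(\xi,\nabla u)+B(\xi,u)\big):\nabla v+g(\xi,u,\nabla u)\cdot v\Big)\,d\xi.\tag{3.1}$$

The coefficients are measurable in $\xi$. The function $W(\xi,\cdot)$ is of class $C^1$, with gradient $W_p$ and $W(\xi,0)=0$. We assume that $W_p$, $B$ and $g$ are Lipschitz in $(u,p)$, uniformly in $\xi$, and square integrable at $(u,p)=0$. We also assume that, for some $\mu>0$,

$$\begin{gathered}(W_p(\xi,p)-W_p(\xi,p')):(p-p')\ge\mu|p-p'|^2,\\a(u,u-v)-a(v,u-v)\ge\mu\|u-v\|_{H^1}^2.\end{gathered}\tag{3.2}$$

An example is the Dirichlet problem for $-\Delta u+\mathbf b\cdot\nabla u+g_0(u)=f$. Here $f\in L^2$, the function $g_0$ is nondecreasing and Lipschitz, and $\mathbf b$ is a bounded divergence-free field of any size.

Take continuous Lagrange elements of a fixed degree on a conforming simplicial mesh, and let $h$ be the smallest element diameter. Scale the nodal basis $\phi_1,\dots,\phi_n$ so that

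$$\theta\le\|\phi_j\|_{L^1}\le1$$

for a fixed $\theta>0$. On quasi-uniform meshes one common factor achieves this, so (S) is then the usual rule of the largest nodal residual. Put $u_x=\sum_jx_j\phi_j$ and $f_j(x)=a(u_x,\phi_j)$.

**Theorem 3.1.** *Under these assumptions there are $\omega_1,c,C>0$, depending only on the problem (3.1), the degree, $\theta$ and the shape regularity of the mesh, with the following property. Run the nonlinear SOR method in the order (S), from any $x^0$ and with any $0<\omega_k\le\omega_1$. Then*

$$\|u_{x^k}-u_h\|_{H^1}\le C\exp\Big(-c\,h^{d+2}\sum_{l<k}\omega_l\Big)\|u_{x^0}-u_h\|_{H^1},$$

*where $u_h$ is the Galerkin solution. If $F$ is differentiable, the same holds for the SOR-Newton method.*

*Proof.* Constants now have the dependence stated in the theorem. Dividing $a$ by $\mu$ does not change the iterates, so let $\mu=1$. Take $D=\mathbb R^n$, $\|z\|=\|u_z\|_{H^1}$ and

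$$\psi(x)=\int_\Omega\big(W(\xi,\nabla u_x)+\tfrac12|u_x|^2\big)\,d\xi.$$

Then (H1) follows from (3.2) and the Lipschitz conditions.

Equivalence of norms on the reference simplex gives

$$\sum_j|z_j|\,\|\phi_j\|_{L^1(Q)}\le C\|u_z\|_{L^1(Q)}$$

on each element $Q$. Summing over the elements, we get $\theta\|z\|_1\le C|\Omega|^{1/2}\|z\|$. So (2.1) holds with $r$ independent of the mesh.

The mapping $G=F-\nabla\psi$ satisfies

$$|(G(x)-G(y))^Tz|\le C\big(\|x-y\|\,\|u_z\|_{L^2}+\|u_{x-y}\|_{L^2}\|z\|\big).$$

We use the Gagliardo–Nirenberg inequality [8]

$$\|v\|_{L^2}\le C\|v\|_{H^1}^{1-\sigma}\|v\|_{L^1}^\sigma,\qquad\sigma=\frac2{d+2}.$$

Since $\|u_z\|_{L^1}\le\|z\|_1$, it gives $\|u_z\|_{L^2}\le C[z]$. Hence (H2) holds with $b$ independent of the mesh.

By shape regularity, $\|e^j\|^2$ is comparable to $(\operatorname{diam}Q)^{-d-2}$ for every element $Q$ in the support of $\phi_j$. The function $f_i$ depends on $x_j$ only if the supports of $\phi_i$ and $\phi_j$ share an element. In that case $\|e^i\|\le\kappa\|e^j\|$ for a constant $\kappa\ge1$. So (H3) holds with $r_j=\kappa L\|e^j\|^2$.

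By (H1), each step-size in (1.3) has the form $f_{i_k}(x^k)/m_k$ with

$$\|e^{i_k}\|^2\le m_k\le L\|e^{i_k}\|^2.$$

The method is therefore that of Theorem 2.1 with parameters $\omega_kr_{i_k}/m_k\le\kappa L\omega_k$. Its time increments are $r^2\omega_k/m_k\ge c\,h^{d+2}\omega_k$. Take $\omega_1=\omega_0/(\kappa L)$, and apply case (a) together with (2.2). $\square$

## 4. CYCLING ON FINE MESHES

Consider on the circle $\mathbb R/\mathbb Z$ the system

$$-u''+u+\beta v=0,\qquad-v''+v-\beta u=0.\tag{4.1}$$

It satisfies the assumptions of Section 3 for every $\beta$. Use linear elements on the uniform mesh of width $h=1/N$, with basis functions of unit integral. In terms of the nodal values $u,v\in\mathbb R^N$, the two blocks of $F$ are

$$A_hu+M_hu+\beta M_hv,\qquad A_hv+M_hv-\beta M_hu.\tag{4.2}$$

Here $A_h$ and $M_h$ are the circulant matrices with stencils $h^{-2}(-1,2,-1)$ and $\frac16(1,4,1)$. An SOR step at an entry with residual $f$ changes the nodal value by $-\omega_kf/(2h^{-2}+\frac23)$.

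Relative to the diagonal, the coupling is only of size $\beta h^2$. One might therefore expect it to be harmless on fine meshes, but it is not.

**Theorem 4.1.** *Let $0<\omega<2$ and $\beta\ge12/\omega$. For every sufficiently large $N$ there are an initial vector and parameters $\omega_k\in(0,2)$ with $|\omega_k-\omega|<6/\beta$ such that the SOR iterates for (4.2) in the order (S) are periodic and nonconstant. No ties occur in (S).*

*Proof.* Put

$$\lambda=\frac2\omega-1,\qquad\alpha=\frac\lambda\beta,\qquad\epsilon=\frac32\alpha.$$

Then $\beta>6$ and $0<\alpha<\frac16$. Let $\delta_l$ be the unit vector of the node $l$ modulo $N$.

For $l\in\mathbb Z$ define $p^l\in\mathbb R^N$ by $p^l_j=-h^3j'$, where $j'$ is the integer in $[l,l+N)$ congruent to $j$ modulo $N$. Direct computation gives

$$p^{l+1}=p^l-h^2\delta_l,\qquad A_hp^l=\delta_l-\delta_{l-1},\qquad p^l_j=-lh^3+O(h^2).$$

Let $l_0=\lfloor\alpha N^3\rfloor$. In the chain $p^{-l_0},\dots,p^{l_0}$, shorten the first and the last step by replacing the end points with

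$$P_+=p^{-l_0}-\epsilon h^2\delta_{-l_0},\qquad P_-=p^{l_0}+\epsilon h^2\delta_{l_0-1}.$$

All entries of $P_\pm$ equal $\pm\alpha+O(h^2)$. Moreover,

$$\begin{aligned}A_hP_+&=(1-2\epsilon)\delta_{-l_0}+\epsilon\delta_{-l_0+1}-(1-\epsilon)\delta_{-l_0-1},\\-A_hP_-&=(1-2\epsilon)\delta_{l_0-1}+\epsilon\delta_{l_0-2}-(1-\epsilon)\delta_{l_0}.\end{aligned}\tag{4.3}$$

Let $(u,v)$ go round the cycle

$$(P_+,P_+)\to(P_-,P_+)\to(P_-,P_-)\to(P_+,P_-)\to(P_+,P_+).$$

In each of the four stages one component moves along the chain, forwards or backwards, while the other rests. Each step changes one nodal value by $h^2$ or $(1-\epsilon)h^2$ in modulus. We check that this node is the one chosen by (S).

Multiply the residual of the moving component by $+1$ in a forward stage and by $-1$ in a backward stage. Multiply the residual of the resting component by $\pm1$ when it rests at $P_\pm$. By (4.2), in all four stages the two resulting vectors are, up to a uniform error $O(h^2)$,

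$$z+(\lambda+y)\mathbf 1\quad\text{(moving)},\qquad z'+(\alpha-\beta y)\mathbf 1\quad\text{(resting)}.$$

Here $\mathbf 1$ is the vector of ones, and $y$ decreases from $\alpha$ to $-\alpha$ during the stage. The vector $z'$ is one of the two in (4.3).

At the first step of a stage, $z$ is also one of the vectors in (4.3), with the entry $1-2\epsilon$ at the node to be changed. At later steps, $z$ has the entry $1$ at that node, one entry $-1$, and zeros elsewhere. We compare the residuals, omitting the $O(h^2)$ errors.

*First step of a stage.* Here $y=\alpha$, and the residual at the node to be changed is $\lambda+1-2\alpha$. The other moving entries lie in $[\lambda-1+\frac52\alpha,\ \lambda+\frac52\alpha]$. The resting entries lie in $[-\lambda-1+\frac52\alpha,\ 1-\lambda-2\alpha]$. All of these are strictly smaller in modulus than $\lambda+1-2\alpha$.

*Later steps.* The residual at the node to be changed is $\lambda+y+1\ge\lambda+1-\alpha$. The other moving entries are $\lambda+y$ and $\lambda+y-1$. They are smaller in modulus because $\lambda+y\ge\lambda-\alpha>0$. The resting entries lie in $[-\lambda-1+\frac52\alpha,\ \lambda+1-2\alpha]$, so they are smaller in modulus as well.

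All these gaps are bounded below independently of $N$. For large $N$ the cycle therefore obeys (S) without ties, and each step has the sign opposite to that of the selected residual.

It remains to compute the parameters. We have $\omega_k=2\tau/f+O(h^2)$, where $\tau\in\{1,1-\epsilon\}$ and $\lambda+1-2\alpha\le f\le\lambda+1+\alpha$. Since $\omega=2/(\lambda+1)$ and $\alpha<\frac16$,

$$1-3\alpha<\frac{1-\frac32\alpha}{1+\alpha}\le\frac{2\tau}{\omega f}\le\frac1{1-2\alpha}<1+3\alpha.$$

For large $N$ it follows that $|\omega_k-\omega|<3\alpha\omega=3(2-\omega)/\beta$. This bound is less than each of $6/\beta$, $\omega/2$ and $2-\omega$, which completes the proof. $\square$

**Remark 4.2.** Taking $\omega=1$ shows that no interval $[1-\delta,1+\delta]$ with $\delta>0$ is safe for all systems (4.1), however fine the mesh. Taking $\omega=12/\beta$ with $\beta>6$ shows that the threshold of Theorem 3.1 for (4.1) is at most $18/\beta$.

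The threshold produced by our proof is much smaller, since it decreases at least exponentially in $L^2$, and we do not claim that it is optimal. We also leave open whether cycling on all fine meshes can occur with a constant parameter, and whether Theorem 3.1 extends to principal parts that are not gradients.

## REFERENCES

[1] L. Bers, *On mildly nonlinear partial difference equations of elliptic type*, J. Res. Nat. Bur. Standards, **51** (1953), 229-236.

[2] M. E. Brewster and R. Kannan, *Nonlinear successive over-relaxation*, Numer. Math., **44** (1984), 309-315.

[3] Y. T. Chow, T. Wu and W. Yin, *Cyclic coordinate-update algorithms for fixed-point problems: analysis and applications*, SIAM J. Sci. Comput., **39** (2017), A1280-A1300.

[4] C. Daskalakis and Q. Pan, *A counter-example to Karlin's strong conjecture for fictitious play*, Proc. 55th IEEE Symposium on Foundations of Computer Science, 2014, 11-20.

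[5] A. Frommer and D. B. Szyld, *On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations*, Numer. Algorithms, **92** (2023), 639-664.

[6] M. Gipser, *On global convergence of coordinate relaxation in the case of unsymmetrical diagonally dominant Jacobian*, Computing, **28** (1982), 345-361.

[7] C. Harris, *On the rate of convergence of continuous-time fictitious play*, Games Econom. Behav., **22** (1998), 238-259.

[8] L. Nirenberg, *On elliptic partial differential equations*, Ann. Scuola Norm. Sup. Pisa, **13** (1959), 115-162.

[9] J. Nutini, M. Schmidt, I. H. Laradji, M. Friedlander and H. Koepke, *Coordinate descent converges faster with the Gauss-Southwell rule than random selection*, Proc. 32nd International Conference on Machine Learning, 2015; arXiv:1506.00552.

[10] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

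[11] S. Schechter, *Relaxation methods for convex problems*, SIAM J. Numer. Anal., **5** (1968), 601-612.

[12] X. Yin, *Semi-local convergence of an algorithm for solving nonlinear equations*, 2005.

[13] L. C. Young, *An inequality of the Hölder type, connected with Stieltjes integration*, Acta Math., **67** (1936), 251-282.

[14] G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control, **6** (1968), 89-108.
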